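# Asymmetric Approximate Information States with Nearly Linear Loss in the Horizon

Claude

*Autonomous unpublished manuscript*

***Abstract*— When the state of a partially observable Markov decision process (POMDP) is available in training, a history representation can be judged by the error δ of the belief decoded from it. Sinha and Mahajan [1] bound the resulting value error by a quantity of order δK², where K is the effective horizon. We show that sensor noise removes almost a full factor of K. For an n-state POMDP whose observation matrices have positive entries and independent rows, the error is O(δK logⁿ⁺¹K), whatever the dynamics. A cautious version of their dynamic program yields a policy whose loss has the same order. Their greedy policy has this loss when δ ≤ 1/√K, but can fail for larger δ. Lower bounds show that neither sensor condition can be dropped, and that the power of the logarithm must grow linearly with n.**

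## I. Introduction

### A. Motivation

An agent in a POMDP usually acts on a compressed version of its history. Approximate information states (AIS) [2] measure the cost of this compression. Sinha and Mahajan [1] adapted them to asymmetric learning [3], in which the state is seen during training. Their AIS has a reward error $\varepsilon$, a self-prediction error $\delta^{\mathsf Z}$ and a belief error $\delta^{\mathsf S}$. The first two can be made zero for any recurrent representation, so $\delta^{\mathsf S}$ is the error intrinsic to the compression. Their main theorem charges $\delta^{\mathsf S}$ times the span of a value function at every step. Over an effective horizon $K$, the total can be of order $\delta^{\mathsf S}K^2$.

This quadratic dependence goes back to work on belief simplification [4] and persists in recent results. The sharp simulation lemma of [5] and the refined AIS bound of [6] have order $\min\{K,\delta K^2\}$ for a one-step error $\delta$. The belief error term in [7] and the finite-memory bound in [8] are also quadratic in $K$. The bounds in [9] allow history-dependent errors, but still weight each one by a global Lipschitz constant of a value function. It is therefore natural to ask whether belief errors must compound when the dynamics do not mix.

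We show that, for almost every finite sensor with at least as many outputs as states, they compound by only a polylogarithmic factor. For $\varepsilon=\delta^{\mathsf Z}=0$, Theorems 1 and 2 give the following worst-case growth of the best constant $C(K)$ in $|V^\star-\hat V|\le C(K)\,\delta^{\mathsf S}$.

| Sensor | $C(K)$ |
|---|---|
| unrestricted | $\Theta(K^2)$ |
| bounded likelihood ratios | $\Theta(K^{3/2})$ |
| bounded likelihood ratios, observable, $n$ states | $K(\log K)^{\Theta(n)}$ |

The last row is the main result. The closest precedents concern fully observed finite models, where small *relative* changes in transition probabilities have an effect controlled by the number of states [10], [11]. Those results give no useful bound for the belief process, whose state space is infinite. We instead prove that the martingale part of the optimal value has expected total variation $K\operatorname{polylog}K$. A general martingale with the same range and duration can have variation of order $K^{3/2}$ [12].

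We borrow the observability condition of [13], [14], a version of the belief contraction theorem of [14], and robust dynamic programming [15]. The upper bound in the middle row is a routine use of Pinsker's inequality.

### B. Notation

Random variables are written in uppercase and sets in sans serif. We write $\mu f=\int f\,d\mu$, $x_+=\max\{x,0\}$, $x_-=(-x)_+$ and $\operatorname{span}(f)=\sup f-\inf f$. Total variation $\mathrm{TV}$ is half the $L^1$ distance.

For a function class $\mathfrak F$, let $d_{\mathfrak F}(\mu,\mu')=\sup_{f\in\mathfrak F}|\mu f-\mu' f|$ and $\rho_{\mathfrak F}(f)=\inf\{\rho>0:f/\rho\in\mathfrak F\}$. Then $|\mu f-\mu'f|\le\rho_{\mathfrak F}(f)\,d_{\mathfrak F}(\mu,\mu')$. The functional $\rho_{\mathfrak F}$ is the span for total variation and the Lipschitz constant for the Wasserstein distance.

## II. Background

### A. Background on POMDPs

Consider a time-homogeneous POMDP with $n\ge2$ states, finitely many actions, rewards $r(s,a)\in[0,1]$, horizon $T$ and discount factor $\gamma\in(0,1]$. Its effective horizon is
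$$K=\sum_{k=0}^{T-1}\gamma^k .$$
When action $a$ leads to state $s$, the observation has density $O_a(y\mid s)$ with respect to a fixed σ-finite measure $dy$. We call $O$ the *sensor*. The density of $Y_{t+1}$ given $S_t=s$ and $A_t=a$ is denoted by $P^{\mathsf S,\mathsf Y}(y\mid s,a)$.

The history is $H_t=(Y_{1:t},A_{1:t-1})$. A history $h$ is *feasible* if its likelihood is positive, and it then determines a belief $b_h$. We write $b_t=b_{H_t}$ and
$$r(b,a)=\sum_s b(s)r(s,a),\qquad p(y\mid h,a)=\sum_s b_h(s)P^{\mathsf S,\mathsf Y}(y\mid s,a).$$
The values of a policy are $V_t^\pi,Q_t^\pi$, and the optimal values are $V_t^\star,Q_t^\star$. We also regard $V_t^\star$ as a function on the whole belief simplex.

### B. Background on AIS with state information

**Definition 1** ([1]). An $(\varepsilon,\delta^{\mathsf Z},\delta^{\mathsf S})$-AIS generator consists of a map $\sigma$ from histories to a space $\mathsf Z$, a reward $\hat r(s,z,a)\in[0,1]$, and kernels $\hat P^{\mathsf Z}(\cdot\mid s,z,a)$ and $\hat P^{\mathsf S}(\cdot\mid z)$, all measurable. For every state $s$, action $a$ and feasible history $h$, with $z=\sigma(h)$:

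- **(P1)** $|r(s,a)-\hat r(s,z,a)|\le\varepsilon$.
- **(P2)** The law of $\sigma(h,a,Y)$ for $Y\sim P^{\mathsf S,\mathsf Y}(\cdot\mid s,a)$ is within $\delta^{\mathsf Z}$ of $\hat P^{\mathsf Z}(\cdot\mid s,z,a)$ in $d_{\mathfrak F}$.
- **(P3)** $\mathrm{TV}(b_h,\hat P^{\mathsf S}(\cdot\mid z))\le\delta^{\mathsf S}$.

The law in (P2) is the one used in [1, eq. (30)]. Remark 1 explains why we state (P3) in total variation. If $Z_{t+1}$ is a function of $(Z_t,A_t,Y_{t+1})$, this law depends on $h$ only through $z$, so $\varepsilon=\delta^{\mathsf Z}=0$ is attainable.

Let $\bar r(z,a)$ and $\bar P_{z,a}$ be the averages of $\hat r(s,z,a)$ and $\hat P^{\mathsf Z}(\cdot\mid s,z,a)$ over $s\sim\hat P^{\mathsf S}(\cdot\mid z)$. The dynamic program of [1] is
$$\hat Q_t(z,a)=\bar r(z,a)+\gamma\bar P_{z,a}\hat V_{t+1},\qquad \hat V_t(z)=\max_a\hat Q_t(z,a),\qquad \hat V_{T+1}=0. \tag{1}$$
Averaging over a policy $\hat\pi$ instead of maximizing defines $\hat Q^{\hat\pi}_t$ and $\hat V^{\hat\pi}_t$.

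For total variation, [1, Theorem 1] bounds $|V_t^\star(h)-\hat V_t(\sigma(h))|$ by
$$\sum_{\tau=t}^T\gamma^{\tau-t}\Big[\varepsilon+\delta^{\mathsf S}\operatorname{span}(\hat r)+\gamma(\delta^{\mathsf Z}+\delta^{\mathsf S})\operatorname{span}(\hat V_{\tau+1})\Big], \tag{2}$$
and bounds the loss of a greedy policy by twice this amount.

## III. Representation loss under a noisy sensor

### A. Two parameters of the sensor

For $\Lambda\ge0$, define
$$\eta(\Lambda)=\max_{a,s,s'}\int\big(O_a(y\mid s)-\Lambda O_a(y\mid s')\big)_+dy .$$
This is the hockey-stick divergence familiar from differential privacy. It equals $1$ at $\Lambda=0$ and vanishes when all likelihood ratios are at most $\Lambda$.

The observability constant [13], [14] is
$$\nu=\min_a\min\Big\{\int\Big|\sum_sx(s)O_a(y\mid s)\Big|dy:\ \sum_sx(s)=0,\ \|x\|_1=1\Big\}\in[0,1].$$
It is positive exactly when the densities $O_a(\cdot\mid s)$ are linearly independent for each $a$. Set
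$$\Gamma=7(n/\nu)^2\big(3+5\ln(nK)\big)^{n+1},\qquad \kappa=\min\{\sqrt K,\Gamma\},$$
with $\Gamma=\infty$ if $\nu=0$.

Fix any $\Lambda\ge0$ and put $\beta=\Lambda\delta^{\mathsf S}$. For a sequence $W=(W_t)$ of functions on $\mathsf Z$, define
$$e_t(W)=\varepsilon+\delta^{\mathsf S}\operatorname{span}(\hat r)+\gamma\delta^{\mathsf Z}\rho_{\mathfrak F}(W_{t+1})+\gamma\,\eta(\Lambda)\,\delta^{\mathsf S}\operatorname{span}(W_{t+1}),$$
$$\mathcal E_t(W)=\sum_{\tau=t}^T\gamma^{\tau-t}e_\tau(W),\qquad \alpha_t(W)=\mathcal E_t(W)+\beta K\kappa .$$

### B. A cautious dynamic program

For $\beta\le1/2$, let $\mathcal R(\mu,w)=\mu w-2\beta\min_{c\in\mathbb R}\mu|w-c|$. This is the mean less a multiple of the mean deviation from a median. Define
$$\underline Q_t(z,a)=\bar r(z,a)+\gamma\mathcal R(\bar P_{z,a},\underline V_{t+1}),\qquad \underline V_t(z)=\max_a\underline Q_t(z,a),\qquad \underline V_{T+1}=0. \tag{3}$$
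This robust dynamic program uses only the generator and the number $\beta$.

### C. An upper bound on the loss

**Theorem 1.** Consider any AIS generator and any $\Lambda\ge0$. The following hold for every $t$, every action $a$ and every feasible history $h$ at time $t$, with $z=\sigma(h)$.

1. *Optimal values.*
$$|Q_t^\star(h,a)-\hat Q_t(z,a)|\le\alpha_t(\hat V),\qquad |V_t^\star(h)-\hat V_t(z)|\le\alpha_t(\hat V).$$
2. *Policy evaluation.* For any $\hat\pi$ and $\pi=\hat\pi\circ\sigma$, both $|Q_t^\pi(h,a)-\hat Q_t^{\hat\pi}(z,a)|$ and $|V_t^\pi(h)-\hat V_t^{\hat\pi}(z)|$ are at most $\mathcal E_t(\hat V^{\hat\pi})+\beta K^{3/2}$.
3. *Greedy policy.* If $\hat\pi$ is greedy for (1) and $\pi=\hat\pi\circ\sigma$, then
$$V_t^\star(h)-V_t^\pi(h)\le\min\Big\{2\mathcal E_t(\hat V)+2\beta K^{3/2},\ \ 5(1+\beta^2K)\max_\tau\alpha_\tau(\hat V)\Big\}.$$
4. *Cautious policy.* Suppose that $\beta\le1/2$ and that $d_{\mathfrak F}$ is the total variation or Wasserstein distance. If $\hat\pi$ is greedy for (3) and $\pi=\hat\pi\circ\sigma$, then
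$$V_t^\star(h)-V_t^\pi(h)\le4\alpha_t(\underline V).$$

The proof is in Appendix I. For total variation, the choice $\Lambda=0$ gives exactly (2), so the theorem is never weaker than that bound.

**Corollary 1.** Fix a finite sensor whose matrices $O_a$ have positive entries and linearly independent rows. For every POMDP with this sensor and every generator with $\delta^{\mathsf Z}=0$, the error in the optimal values and the loss of the cautious policy are
$$O\big(\varepsilon K+\delta^{\mathsf S}K\ln^{n+1}(2K)\big).$$
The same holds for the greedy policy if $\delta^{\mathsf S}\le K^{-1/2}$. The implied constant depends only on the sensor.

*Proof.* Take $\Lambda$ to be the largest likelihood ratio, so that $\eta(\Lambda)=0$. If $\beta>1/2$, the bound holds trivially for any policy. ∎

Thus the loss per step tends to zero once $\varepsilon\to0$ and $\delta^{\mathsf S}=o(\ln^{-n-1}K)$. In the worst case, (2) needs $\delta^{\mathsf S}=o(1/K)$ for this conclusion.

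Unbounded likelihood ratios are also covered. Suppose the sensor is Gaussian with identity covariance and distinct means at distance at most $d$. Then $\nu>0$, and a Gaussian tail bound gives $\eta(\Lambda)\le1/K$ for $\ln\Lambda=d^2/2+d\sqrt{2\ln K}$. The belief error therefore contributes $\delta^{\mathsf S}K^{1+o(1)}$ to $\alpha_t$.

The result also improves the symmetric AIS bounds of [2], [6] for the sensors of Corollary 1. Suppose a recurrent representation predicts the expected reward within $\varepsilon$ and the next observation within $\delta$ in total variation. Suppose also that its model updates $Z_t$ with the predicted observation, and let $\lambda$ be the smallest sensor entry. Then the predictor itself can serve as $q$ in Appendix I, with $\beta=\delta/\lambda$ and $e_t=\varepsilon$.

## IV. Lower bounds

Call a finite sensor *positive* if all its entries are positive. In this section $\gamma=1$, so $K=T$, and all generators have $\varepsilon=\delta^{\mathsf Z}=0$ and $\delta^{\mathsf S}=\delta$. The *value error* is $\max_{h_1}|V_1^\star(h_1)-\hat V_1(\sigma(h_1))|$.

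**Theorem 2.** In each case below there is a sensor, independent of $T$ and $\delta$, for which some POMDP and generator have the stated property.

- **(a)** *Noise is needed.* The sensor has $\nu=1$, and the value error is at least $\delta T^2/4$ for $\delta\le1/T$.
- **(b)** *Observability is needed.* The sensor is positive, and the value error is at least $\delta T^{3/2}/200$ for $T\ge4$ and $\delta\le1/(4\sqrt T)$.
- **(c)** *The logarithms are needed.* Let $n\ge20$ be a multiple of $4$. The sensor is positive, has $n$ states and has $\nu>0$. For large $T$ and $\delta=T^{-2}$, the value error is at least $c_n\,\delta T(\ln T)^{n/4-4}$, where $c_n>0$.
- **(d)** *Greedy planning can fail.* The sensor is positive with $n=2$ and $\nu>0$. For $T\ge2$ and $(300\ln T/T)^{1/3}\le\delta\le1$, every greedy policy for (1) loses at least $T/5$.
- **(e)** *Linear loss is unavoidable.* The sensor is as in (d). For $\delta\le1$, every policy based on $Z_t$ loses at least $\delta T/9$ in expectation.

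The proof is in Appendix II. At the smallest $\delta$ in (d), the loss has order $\delta^3T^2/\ln T$. This matches, up to logarithms, the term produced by the factor $\beta^2K$ in part 3 of Theorem 1.

**Remark 1.** The model in (a) shows that two statements in [1, Theorem 1] need adjustment. First, the product $\delta^{\mathsf S}\rho_{\mathfrak F}(\hat V)$ is not valid for the Wasserstein distance. Rescaling $\mathsf Z$ makes it arbitrarily small without changing the error.

Second, the critic bound [1, eq. (26)] has no $\delta^{\mathsf S}$ term, so it is zero in this model although the error is positive. For the critic given by the recursion in [1, eq. (9)], the argument there yields $\varepsilon+\gamma\delta^{\mathsf Z}\rho_{\mathfrak F}(\hat V^{\hat\pi}_{t+1})$ plus $\gamma$ times the evaluation error at time $t+1$. Part 2 of Theorem 1 can be substituted for that error.

## V. Conclusions

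With a noisy observable sensor, the cost of belief error is nearly linear in the horizon, without any mixing assumption. The term in $\delta^{\mathsf Z}$ is unchanged from [1]. Since $\Gamma$ is exponential in $n$, the dimension-free $K^{3/2}$ bound is the smaller one at moderate horizons. The optimal power of the logarithm lies between $n/4-O(1)$ and $n+1$. The lower bound uses polylogarithmically many actions, and the optimal power for a fixed action set remains open.

## Appendix I. Proof of Theorem 1

A *$\beta$-perturbation* is a family of probability densities $q(\cdot\mid h,a)$ with $|q-p|\le\beta p$. For a function $F$ of the next history, $pF$ and $qF$ denote its averages given $(h,a)$. Under $\mathbb E_q^\pi$, actions follow $\pi$ and observations are drawn from $q$. Only feasible histories occur, and $b_t$ always denotes the *true* posterior at the realized history.

Define the action gap and the mean absolute innovation by
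$$g_t(h,a)=V_t^\star(h)-Q_t^\star(h,a),\qquad m_t(h,a)=p\,\big|V_{t+1}^\star-pV_{t+1}^\star\big| .$$
Since $q-p$ integrates to zero,
$$|(q-p)V_{t+1}^\star|\le\beta m_t . \tag{4}$$

### A. From belief error to a relative perturbation

**Lemma 1.** There is a $\beta$-perturbation $q$ such that, for $z=\sigma(h)$ and every bounded measurable $w$ on $\mathsf Z$,
$$|\bar r(z,a)-r(b_h,a)|\le\varepsilon+\delta^{\mathsf S}\operatorname{span}(\hat r),$$
$$|\bar P_{z,a}w-q(w\circ\sigma)|\le\delta^{\mathsf Z}\rho_{\mathfrak F}(w)+\eta(\Lambda)\delta^{\mathsf S}\operatorname{span}(w).$$

*Proof.* The first inequality follows from (P1) and (P3).

Let $\hat p=\sum_s\hat P^{\mathsf S}(s\mid z)P^{\mathsf S,\mathsf Y}(\cdot\mid s,a)$. By (P2), $|\bar P_{z,a}w-\hat p(w\circ\sigma)|\le\delta^{\mathsf Z}\rho_{\mathfrak F}(w)$.

By (P3), $\hat p-p=\delta'(p^+-p^-)$, where $0\le\delta'\le\delta^{\mathsf S}$ and $p^+,p^-$ are mixtures of the densities $O_a(\cdot\mid s)$. The density $p$ is also such a mixture. Convexity gives
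$$\int\big((\hat p-p)_\pm-\beta p\big)_+dy\le\delta^{\mathsf S}\int(p^\pm-\Lambda p)_+dy\le\delta^{\mathsf S}\eta(\Lambda).$$
Put $c^\pm=\min\{(\hat p-p)_\pm,\beta p\}$, and scale down the one with the larger integral until the two integrals agree. Then $q=p+c^+-c^-$ is a probability density with $|q-p|\le\beta p$ and $\mathrm{TV}(q,\hat p)\le\delta^{\mathsf S}\eta(\Lambda)$. ∎

### B. Forgetting an old state

In Lemmas 2 and 3, assume $\nu>0$ and put $L=\lceil n^2\ln(nK)/(2\nu^2)\rceil$. The next lemma is a version of belief contraction [14]. We prove it in the form we need.

**Lemma 2.** For any belief at time $t$ and any deterministic policy,
$$\mathbb E\,\mathrm{TV}\big(\mathbb P(S_{t+L}\in\cdot\mid S_t,H_{t+L}),\ b_{t+L}\big)\le1/K .$$

*Proof.* For vectors $0\le u'\le u$, let $\Phi(u,u')=\big(\sum_{i,j}|u_iu'_j-u_ju'_i|\big)^{1/2}$. Multiplying both vectors by a stochastic matrix does not increase $\Phi$, by the triangle inequality. We claim that, with $o_y=O_a(y\mid\cdot)$ and coordinatewise products,
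$$\int\Phi(uo_y,u'o_y)\,dy\le(1-2\nu^2/n^2)\,\Phi(u,u'). \tag{5}$$

We may assume $\Phi>0$. Let $w_{ij}=|u_iu'_j-u_ju'_i|/\Phi^2$ and $d=w\mathbf 1$. The matrix $w$ is symmetric with zero diagonal, and $d$ is a probability vector.

Writing $u'_i=f_iu_i$, we have $w_{ij}\propto u_iu_j|f_i-f_j|$. If $u\cdot x=0$, then
$$\sum_{i,j}u_ix_iu_jx_j|f_i-f_j|=-2\int\Big(\sum_{i:f_i\le c}u_ix_i\Big)^2dc\le0 .$$
Hence $w$ is not positive definite on any two-dimensional subspace. Since $\mathbf 1^\top w\mathbf 1=1$, it follows that $x^\top wx\le0$ whenever $d\cdot x=0$. Applying this to $x-(d\cdot x)\mathbf 1$ shows that $B=dd^\top-w$ is positive semidefinite.

Choose $i$ with $d_i\ge1/n$, and let $v$ be column $i$ of $B$. Its entries sum to zero and $v_i=d_i^2$, so $\|v\|_1\ge2d_i^2$. Cauchy–Schwarz for $B$ gives $o_y^\top Bo_y\ge(v\cdot o_y)^2/d_i^2$. Therefore, reading $0/0$ as $0$,
$$\frac{\Phi(uo_y,u'o_y)}{\Phi(u,u')}=\sqrt{(d\cdot o_y)^2-o_y^\top Bo_y}\le d\cdot o_y-\frac{(v\cdot o_y)^2}{2d_i^2\,(d\cdot o_y)} .$$
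Now $\int d\cdot o_y\,dy=1$, and
$$\int\frac{(v\cdot o_y)^2}{d\cdot o_y}\,dy\ge\Big(\int|v\cdot o_y|\,dy\Big)^2\ge4\nu^2d_i^4 .$$
This proves (5).

Let $b$ be the belief at time $t$. Let $u$ be the joint density of $S_{t+L}$ and the $L$ new observations, viewed as a vector indexed by $S_{t+L}$. Let $u^s\le u$ be the same density restricted to the event $S_t=s$. Then
$$\|u^s\|_1\,\mathrm{TV}\Big(\frac{u^s}{\|u^s\|_1},\frac u{\|u\|_1}\Big)\le\frac{\Phi(u,u^s)^2}{2\|u\|_1}\le\frac{\Phi(u,u^s)}{\sqrt2}.$$
At time $t$, the corresponding pair of vectors has $\Phi\le\sqrt{2b(s)}$. Integrate over the observations, apply (5) $L$ times and sum over $s$. The expectation in the lemma is at most $\sqrt n\,e^{-2\nu^2L/n^2}\le1/K$. ∎

### C. The variation of the optimal value

**Lemma 3.** If $q$ is a $\beta$-perturbation with $\beta\le1/\Gamma$, then for every policy $\pi$ and feasible history $h$,
$$\mathbb E_q^\pi\Big[\sum_{\tau=t}^T\gamma^{\tau-t}m_\tau(H_\tau,A_\tau)\ \Big|\ H_t=h\Big]\le\Gamma K .$$

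The idea is a discrete local-time argument. A bounded martingale can accumulate only bounded movement across a fixed level. We exhibit polylogarithmically many levels that account for a constant fraction of every fluctuation of $V^\star$.

*Proof.* Conditioning on its randomization, we may take $\pi$ deterministic. Continue the process past time $T$ with arbitrary actions, $q=p$ and $V^\star_\tau=0$.

The model is time-homogeneous, $0\le V^\star\le K$ and $(1-\gamma^k)K\le k$. Hence
$$|V_t^\star(b)-V_{t+k}^\star(b)|\le k,\qquad \mathbb E_p^\pi[V_{t+k}^\star(b_{t+k})\mid H_t]\le V_t^\star(b_t)+k . \tag{6}$$

Cut $[0,1]$ at the points $(5/4)^j/(nK)$, $j\ge0$. Doing so in each coordinate partitions the simplex into $N-1$ nonempty cells, where $N\le(3+5\ln(nK))^n$. Two beliefs in the same cell satisfy
$$|b'(s)-b(s)|\le b(s)/4+1/(nK). \tag{7}$$
Since $L\le(n/\nu)^2\ln(nK)$, we have $32LN\le\Gamma$.

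Give each cell $C$ the level $v_t(C)=\inf_{b\in C}V_t^\star(b)$, and define
$$\Psi_t(x)=K-x+\sum_C\big(v_t(C)-x\big)_+,\qquad x\in[0,K].$$
This function is $N$-Lipschitz and takes values in $[0,NK]$.

Fix a history at time $t$, with belief $b$ in cell $C_0$. In Steps 1–3, expectations are conditional on this history, and
$$x=V_t^\star(b),\qquad X=V_{t+L}^\star(b_{t+L}),\qquad \bar x=\mathbb E_pX,\qquad f=\mathbb E_p|X-\bar x| .$$
By (6), $x-\bar x+L\ge0$.

*Step 1: the level of the current cell is not far below $\bar x$.* Consider the policy that follows $\pi$ for $L$ steps and then acts optimally for the filter started from $b$. View it as a function of the observations after time $t$, defined arbitrarily on infeasible sequences. Let $G\in[0,K]$ be its return from time $t+L$ on, discounted to that time. Let $w(s)$ be the mean of $G$ when $S_t=s$.

We have $\mathbb E[G\mid H_{t+L}]=X$, so $b\cdot w=\bar x$. Given $(S_{t+L},H_{t+L})$, the return $G$ is independent of $S_t$. Jensen's inequality and Lemma 2 therefore give
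$$\sum_sb(s)|w(s)-\bar x|\le\mathbb E\big|\mathbb E[G\mid S_t,H_{t+L}]-\bar x\big|\le f+1 .$$
The same policy can be run from any $b'\in C_0$. By (7),
$$V_t^\star(b')\ge b'\cdot w-L=\bar x+\sum_s(b'(s)-b(s))(w(s)-\bar x)-L\ge\bar x-f/4-L-2 .$$
With (6), this yields
$$v_{t+L}(C_0)\ge\bar x-f/4-4L . \tag{8}$$

*Step 2: the potential increases.* For every cell, Jensen's inequality and (6) give
$$\mathbb E_p(v_{t+L}(C)-X)_+\ge(v_t(C)-x)_+-2L .$$
For the current cell we have $(v_t(C_0)-x)_+=0$. Since $\mathbb E_p(\bar x-X)_+=f/2$, (8) gives
$$\mathbb E_p(v_{t+L}(C_0)-X)_+\ge f/4-4L .$$
Adding these inequalities,
$$\mathbb E_p\Psi_{t+L}(X)-\Psi_t(x)\ge(x-\bar x)+f/4-2LN .$$
Over $L$ steps, the likelihood ratio of $q$ to $p$ is within $(1+\beta)^L-1\le2L\beta$ of $1$. Centering at $\Psi_{t+L}(\bar x)$ shows that replacing $\mathbb E_p$ by $\mathbb E_q$ costs at most $2L\beta Nf\le f/8$. Thus
$$\mathbb E_q\Psi_{t+L}(X)-\Psi_t(x)\ge f/8+(x-\bar x+L)-3LN . \tag{9}$$

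*Step 3: the increase controls $m_t$.* Let $X'=V_{t+1}^\star(b_{t+1})$ and $F=X'-\mathbb E_p[X\mid H_{t+1}]+L-1$. By (6), $F\ge0$ and $\mathbb E_pF\le x-\bar x+L$. Moreover,
$$X'-\mathbb E_pX'=\big(\mathbb E_p[X\mid H_{t+1}]-\bar x\big)+(F-\mathbb E_pF).$$
Hence $m_t\le f+2(x-\bar x+L)$, and (9) implies
$$m_t/8\le\mathbb E_q\Psi_{t+L}(X)-\Psi_t(x)+3LN . \tag{10}$$

*Step 4: summation.* Let $\psi_k=\mathbb E^\pi_q[\Psi_{t+k}(V^\star_{t+k}(b_{t+k}))\mid H_t=h]\in[0,NK]$. Applying (10) at times $t,\dots,T$ bounds the quantity in the lemma by
$$24LNK+8\sum_{k=0}^{T-t}\gamma^k(\psi_{k+L}-\psi_k).$$
In the last sum, the coefficients of the $\psi_j$ add up to zero. They are nonnegative for $j\ge L$ and at least $-1$ for $j<L$. The sum is therefore at most $LNK$, and the total is at most $32LNK\le\Gamma K$. ∎

### D. Stability of values

Let $U_t^\pi(h)=\mathbb E_q^\pi[\sum_{\tau=t}^T\gamma^{\tau-t}r(b_\tau,A_\tau)\mid H_t=h]$ and $U_t^\star=\sup_\pi U_t^\pi$.

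**Lemma 4.** For any $\beta\ge0$ and any $\beta$-perturbation $q$,
$$|U_t^\pi-V_t^\pi|\le\beta K^{3/2},\qquad |U_t^\star-V_t^\star|\le\beta K\kappa .$$
Both bounds also hold when the first action is prescribed.

*Proof.* Each step has $\mathrm{KL}(q\|p)\le\chi^2(q\|p)\le\beta^2$. By the chain rule and Pinsker's inequality, the two laws of $(H_{t+k},A_{t+k})$ are within $\beta\sqrt k$ in total variation. Since $\sum_{k<T}k\gamma^k\le K^2$, Cauchy–Schwarz gives $\sum_{k<T}\gamma^k\sqrt k\le K^{3/2}$. This proves the first bound, and the second when $\kappa=\sqrt K$.

Now let $\kappa=\Gamma$. If $\beta>1/\Gamma$, the claim is trivial because both values lie in $[0,K]$. Otherwise, telescoping gives
$$U_t^\pi-V_t^\star=\mathbb E_q^\pi\sum_{\tau=t}^T\gamma^{\tau-t}\big[\gamma(q-p)V_{\tau+1}^\star-g_\tau\big].$$
By (4) and Lemma 3, this is at most $\beta\Gamma K$ for every $\pi$. For a policy that is greedy for $Q^\star$, all gaps vanish and it is at least $-\beta\Gamma K$. For a prescribed first action, add $g_t$ to both sides and argue in the same way. ∎

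### E. Completion of the proof

Let $q$ be as in Lemma 1.

*Parts 1 and 2.* Lemma 1 gives
$$\big|\hat Q_t(\sigma(h),a)-r(b_h,a)-\gamma q(\hat V_{t+1}\circ\sigma)\big|\le e_t(\hat V). \tag{11}$$
Backward induction yields $|\hat V_t\circ\sigma-U_t^\star|\le\mathcal E_t(\hat V)$. Similarly, $|\hat V_t^{\hat\pi}\circ\sigma-U_t^\pi|\le\mathcal E_t(\hat V^{\hat\pi})$, and the same bounds hold for action values. Lemma 4 completes both parts.

*Part 3.* For a greedy policy $\hat V^{\hat\pi}=\hat V$, so parts 1 and 2 give the first bound. Put $\bar\alpha=\max_\tau\alpha_\tau(\hat V)$. The first bound implies the second unless $\kappa=\Gamma$ and $0<\bar\alpha<\infty$, which we now assume.

Let $D_t=\hat V_t\circ\sigma-V_t^\star$, so $|D_t|\le\bar\alpha$. Write $\Delta=\gamma D_{t+1}-D_t$. For a greedy action, (11) and (4) give
$$q\Delta\ge g_t-e_t-\beta m_t .$$
Let $\phi(x)=x+x^2/(4\bar\alpha)$. Then $\phi'(D_t)\in[1/2,3/2]$ and $\phi(\gamma x)\le\gamma\phi(x)$. Using $p\Delta\ge q\Delta-\beta p|\Delta|$, we obtain
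$$\begin{aligned}
\gamma\,p\phi(D_{t+1})-\phi(D_t)&\ge\phi'(D_t)\,q\Delta+p\Big(\frac{\Delta^2}{4\bar\alpha}-\frac32\beta|\Delta|\Big)\\
&\ge\frac12g_t-\frac32(e_t+\beta m_t)-\frac94\beta^2\bar\alpha .
\end{aligned}$$
Take the expected discounted sum along $\pi$ in the true model. The left side telescopes to $-\phi(D_t)\le\bar\alpha$, and the gaps sum to $V_t^\star-V_t^\pi$. Lemma 3, applied to the $0$-perturbation $p$, bounds the sum of the $m_\tau$ by $\Gamma K$. Hence
$$V_t^\star-V_t^\pi\le2\bar\alpha+3\alpha_t(\hat V)+\tfrac92\beta^2K\bar\alpha\le5(1+\beta^2K)\bar\alpha .$$

*Part 4.* We have $\mathcal R(\mu,w)=\max_c\mu(w-2\beta|w-c|)$. The function being averaged has at most twice the span and twice the Lipschitz constant of $w$. With $F=\underline V_{t+1}\circ\sigma$, Lemma 1 therefore gives
$$\big|\underline Q_t(\sigma(h),a)-r(b_h,a)-\gamma\mathcal R(q,F)\big|\le2e_t(\underline V). \tag{12}$$

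Since $\beta\le1/2$, we have $|p-q|\le2\beta q$, so $\mathcal R(q,F)\le pF$. Backward induction in (12) gives
$$V_t^\pi\ge\underline V_t\circ\sigma-2\mathcal E_t(\underline V).$$

Next, let $c$ be the smallest median of $F$ under $q$. Let $\xi=\operatorname{sign}(F-c)$, with its value on $\{F=c\}$ chosen in $[-1,1]$ so that $q\xi=0$. Then $q'=(1-2\beta\xi)q$ is a $4\beta$-perturbation, and $\mathcal R(q,F)=q'F$. Backward induction in (12) and Lemma 4 for $q'$ give
$$\underline V_t\circ\sigma\ge V_t^\star-2\mathcal E_t(\underline V)-4\beta K\kappa .$$
Combining the last two displays proves part 4. ∎

## Appendix II. Proof of Theorem 2

In every construction $\hat r=r$, the representation is recursive, and $\hat P^{\mathsf Z}$ is exact. Unless stated otherwise, $Z_t=H_t$. The model behind (1) then draws observations from the density $\hat p$ in the proof of Lemma 1. We denote its expectation by $\hat{\mathbb E}$, with $H_1$ given its true law. A *noisy report* of a binary variable is correct with probability $3/4$.

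### A. Proof of (a)

This is the standard example for the simulation lemma; compare [5]. Take absorbing states $0$ and $1$, one action, $r(s)=s$, $S_1=1$ and $Z_t=Y_t=S_t$. Let $\hat P^{\mathsf S}(1\mid z)=(1-\delta)z$. The error is $\sum_{j=1}^T(1-(1-\delta)^j)\ge\delta T^2/4$. ∎

### B. Proof of (b)

Put $\xi=1/(2\sqrt T)$. There is one action. The states are the pairs $(\theta,c)\in\{\pm1\}^2$ and an absorbing state $\dagger$ that is never entered. The sign $\theta$ is uniform and constant, and $c$ is drawn afresh at each step with mean $2\xi\theta$. The sensor gives a noisy report of $c$, treating $\dagger$ as $c=1$. The reward is $(1+\theta)/2$, and it is $1$ at $\dagger$. The true expected value is $T/2$.

Let $\hat P^{\mathsf S}(\cdot\mid h)$ put weight $1-\delta$ on $b_h$ and weight $\delta$ on $\dagger$. The true posterior mean $M_t$ of $\theta$ satisfies $M_0=0$ and
$$M_{t+1}-M_t=\frac{\xi Y_{t+1}(1-M_t^2)}{1+\xi Y_{t+1}M_t}.$$
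This increment is at most $4\xi/3$ in absolute value. For $t\ge1$, its conditional mean under $\hat{\mathbb E}$ is
$$\delta\xi(1-M_t^2)\frac{1/2-\xi M_t}{1-\xi^2M_t^2}\in\big[\delta\xi(1-M_t^2)/4,\ \delta\xi\big].$$
Hence $\hat{\mathbb E}M_t^2\le T(2\delta\xi+16\xi^2/9)\le3/4$, and so $\hat{\mathbb E}M_t\ge(t-1)\delta\xi/16$. The model reward is at least $(1+M_t)/2$. The error is therefore at least $\delta\xi T(T-1)/64\ge\delta T^{3/2}/200$. ∎

### C. Proof of (c)

We store the position of a random walk in the orders of magnitude of the belief coordinates. A small belief error then biases the walk. Write $n=4k+4$ with $k\ge4$. Constants may depend on $k$, and $T$ is large. Set
$$\zeta=\frac{10\ln T}T,\quad \ell=\lceil100\ln T\rceil,\quad J=\lceil(\ln T)^{k-2}\rceil,\quad \omega=\frac{2\pi}J,\quad D=(\ln T)^{2k},\quad M=\lceil(J\ell)^{1/k}\rceil .$$
Since $M=O((\ln T)^{1-1/k})$, we have $D^{2M}=T^{o(1)}$.

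*The model.* A state consists of a coin $c\in\{\pm1\}$ and a tag $g\in\{\dagger,0,\pm1,\dots,\pm k\}$. The tag $\dagger$ means death. The sensor reports the two components independently. Each report is the true value with probability $1/2$ and is uniform otherwise. This sensor is positive, and its matrix is invertible.

A *configuration* is a pair $x=(\vartheta,i)$, with angle $\vartheta\in\pi/4+\omega\mathbb Z$ modulo $2\pi$ and clock $i\in\{1,\dots,\ell\}$. Give the $J\ell$ configurations distinct labels $l(x)\in\{1,\dots,M\}^k$. Define a tag distribution $\mu_x$ by
$$\mu_x(\pm j)=D^{-M\pm l_j(x)}/(2k),\qquad j=1,\dots,k,$$
with the remaining mass on tag $0$.

An action is a configuration $x=(\vartheta,i)$ together with a guess $u\in\{\pm1\}$. Its *successor* $x^+$ is $(\vartheta,i+1)$ if $i<\ell$, and $(\vartheta+\omega u,1)$ if $i=\ell$. The action has the following effects.

- It pays $(2+\cos\vartheta)/3$ if $g\ne\dagger$, and $0$ otherwise.
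- The coin is redrawn uniformly if $i=\ell$, and is kept otherwise.
- The next tag is $\dagger$ if $g=\dagger$, or if $i=\ell$ and $u\ne c$.
- Otherwise, death occurs with probability $\zeta/(2k\mu_x(g))\le\zeta D^{2M}\le1$ if $g\ne0$, and with probability $0$ if $g=0$. On survival, the next tag is drawn from $\mu_{x^+}$.

The *current* configuration is the successor of the previous action, and is $(\pi/4,1)$ at time $1$. The initial coin is uniform, and the initial tag is drawn independently from $\mu_{(\pi/4,1)}$.

*Upper bound on the true value.* In *ideal play*, the agent always names the current configuration and the correct coin. It then dies with probability $\zeta$ per step, independently of the coins, and the angle performs a simple random walk. Each fresh step of the walk multiplies $\mathbb E\cos\vartheta$ by $\lambda=\cos\omega$.

Consequently, from any configuration $x$ and coin, with tag drawn from $\mu_x$, the infinite-horizon ideal value is within
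$$B=\ell\big(1+(1-\lambda)^{-1}\big)=O(\ell J^2)=o(D)$$
of $2/(3\zeta)$. Let $W$ be this value at the initial distribution.

Now reveal to the agent the coin and whether it is alive. While it is alive, its tag posterior is $\mu_x$ reweighted by the last tag report, where $x$ is the current configuration. This posterior is within a factor $\Lambda_0=2k+3$ of $\mu_x$. The problem becomes an MDP whose live states consist of $x$, the coin and the last tag report.

In every live state, ideal play is worth at least $2/(3\zeta)-B-\Lambda_0$. A wrong guess at clock $\ell$ is worth at most $1$. Naming $x'\ne x$ causes death with probability at least $\zeta D/(2k\Lambda_0)$, because $\mu_x(g)\ge D\mu_{x'}(g)$ for some $g\in\{\pm1,\dots,\pm k\}$. Followed by ideal play, this deviation is worth at most
$$1+2/(3\zeta)+B-D/(3k\Lambda_0).$$
So no one-step deviation helps. The ideal value function is thus a nonnegative solution of the Bellman equation, and it dominates all finite-horizon values. Hence $\mathbb EV_1^\star\le W$.

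*Lower bound on the AIS value.* With $\vartheta$ the current angle, let
$$\hat P^{\mathsf S}(c,g\mid h)\propto b_h(c,g)\,(1-\delta c\sin\vartheta).$$
Its distance from $b_h$ is at most $\delta/(2-2\delta)\le\delta$, so (P3) holds.

Consider the policy that names the current configuration and guesses the majority of the reports of the current coin. Epoch $j$ starts at time $t_j=(j-1)\ell+1$ and has coin $c_j$ and angle $\vartheta_j$. Put
$$\xi_j=-c_j\sin\vartheta_j,\qquad \Delta_j=\mathbb E[\xi_j\mid H_{t_{j+1}}]-\mathbb E[\xi_j\mid H_{t_j}].$$
For $t$ in epoch $j$, Bayes' rule gives
$$\frac{\hat p(Y_{t+1}\mid H_t,A_t)}{p(Y_{t+1}\mid H_t,A_t)}=\frac{1+\delta\,\mathbb E[\xi_j\mid H_{t+1}]}{1+\delta\,\mathbb E[\xi_j\mid H_t]} .$$
These ratios telescope within an epoch. Let $I(t)$ be the number of epochs completed before time $t$. Since $\delta=T^{-2}$, the likelihood ratio of $H_t$ is $1+\delta\sum_{j\le I(t)}\Delta_j+O(\delta)$, uniformly. Model rewards are within $\delta$ of $r(b_t,A_t)$. With $R_t$ the true reward, we obtain
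$$\mathbb E\hat V_1\ge\sum_{t=1}^T\mathbb ER_t+\delta\sum_{t=1}^T\sum_{j\le I(t)}\mathbb E[\Delta_jR_t]-O(\delta T). \tag{13}$$

By Hoeffding's inequality, each majority is wrong with probability at most $e^{-\ell/8}\le T^{-12}$. The policy therefore has the same states and rewards as ideal play, except with probability $T^{-11}$. Also,
$$\mathbb E\big|\mathbb E[c_j\mid H_{t_{j+1}}]-c_j\big|\le4T^{-12},\qquad \mathbb E[c_j\mid H_{t_j}]=y_j/2,$$
where $y_j$ is the first report of $c_j$. Since $(1-\zeta)^T/\zeta=O(T^{-9})$, the first sum in (13) is $W-O(T^{-9})$.

Up to an error $O(T^{-11})$, we may compute $\mathbb E[\Delta_jR_t]$ under ideal play with $\Delta_j=-(c_j-y_j/2)\sin\vartheta_j$. Given the coins, $y_j$ has mean $c_j/2$. The result is
$$\tfrac14(1-\zeta)^{t-1}\lambda^{I(t)-j}\,\mathbb E\big[-c_j\sin\vartheta_j\cos(\vartheta_j+\omega c_j)\big]=\tfrac18(1-\zeta)^{t-1}\lambda^{I(t)-j}\sin\omega .$$
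Here $\mathbb E\sin^2\vartheta_j=1/2$, because $\mathbb E\cos2\vartheta_j=(\cos2\omega)^{j-1}\cos(\pi/2)=0$.

Summing over $j$ gives $\frac18(1-\zeta)^{t-1}(1-\lambda^{I(t)})\cot(\omega/2)$. This is nonnegative for every $t$ and is $\Omega(J)$ for $1/\zeta\le t\le2/\zeta$. Hence
$$\mathbb E[\hat V_1-V_1^\star]\ge\Omega(\delta J/\zeta)-O(\delta T)=\Omega\big(\delta T(\ln T)^{k-3}\big),$$
and $k-3=n/4-4$. ∎

### D. Proof of (d)

Take absorbing states $0$ and $1$, with $S_1=0$ and a noisy report of the state. The action *wait* pays $0$, and the action *work* pays $(1+s)/2$. The true belief always puts all its mass on $0$, and working is optimal.

Split $Y_2,Y_3,\dots$ into blocks of length $m=\lceil16\delta^{-2}\ln T\rceil$. The assumption on $\delta$ gives $\delta T>16m$. A block *passes* if its fraction of ones is at least $1/4+\delta/4$. Let $\hat P^{\mathsf S}(1\mid h)=\delta$ if the agent has never worked, or if a complete block passed before it first worked. Otherwise let it be $0$.

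While the agent waits, observations are independent, with mean $1/4+\delta/2$ in the model and $1/4$ in truth. By Hoeffding's inequality, a block passes with probability at least $1/2$ in the model and at most $T^{-2}$ in truth.

Suppose that $k\ge T/2$ steps remain, the agent has never worked, and no block has passed. Working now has model value $(k+\delta)/2$. Waiting for $2m$ steps covers a fresh block, so doing this and then working has model value at least $(k-2m)(1/2+\delta/4)$. This is strictly larger, because $\delta T>16m$.

With true probability at least $1-1/T$, no block passes, and every greedy policy waits for the first $\lfloor T/2\rfloor$ steps. Its loss is at least $\frac12(1-1/T)\lfloor T/2\rfloor\ge T/5$, since the assumptions force $T>200$. ∎

### E. Proof of (e)

Let the states be independent bits with mean $\lambda=\delta/3$, observed through noisy reports. Action $1$ pays $s$, and action $0$ pays $\lambda$. The posterior probability of state $1$ never exceeds $\delta$. A constant $Z_t$, decoded as state $0$, therefore satisfies (P3).

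Every policy based on $Z_t$ earns $\lambda$ per step. The policy $A_t=Y_t$ earns $\frac34\lambda+\lambda(\frac34-\frac\lambda2)\ge\frac43\lambda$ per step. The loss is at least $\lambda T/3=\delta T/9$. ∎
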